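# On adaptive confidence bands in the *sup*-norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider confidence bands for a function observed in white noise, when its effective number $W$ of Fourier coefficients is unknown. We find the exact asymptotics of the smallest radius of an honest band, and construct one band that attains it for all $W$. If $W$ ranges over $[W_{\min},C_0W_{\min}]$, not knowing $W$ costs nothing if and only if $C_0\le 8-4\sqrt2$. For bands centred at a projection estimator the critical ratio is $2$.

## 1 Introduction

Suppose that a function $f$ on $[0,1]$ is observed in the model
$$dY(t)=f(t)\,dt+\sigma\,db(t),\tag{1}$$
with a standard Wiener process $b$ and a known $\sigma$. Let $\widehat f_W$ be the projection estimator with $W$ terms. On a class $\mathcal F_W$ where its bias is negligible, its *sup*-norm loss concentrates at $\sigma D(W)$, where $D(W)=\sqrt{2W\log W}$. Golubev, Lepski and Levit (2001) showed that this accuracy can be reached without knowing $W$. Their estimator has risk at most $(1+o(1))\sigma D(W)$ for all $W\in[W_{\min},C_0W_{\min}]$, whatever the constant $C_0$.

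For known $W$, the concentration of the loss also gives a confidence band of radius $(1+o(1))\sigma D(W)$. We ask whether this band, too, has an adaptive counterpart. We require the band to be *honest*: its coverage probability must be guaranteed uniformly over the whole scale of classes.

Earlier work on adaptive bands follows three lines. The first consists of impossibility results. Low (1997) showed that honesty over a smoothness class prevents any improvement of the rate at smoother functions. Genovese and Wasserman (2008) gave bounds of this kind for bands, sharp up to constant or logarithmic factors. The situation for $\mathbf L_2$-balls is more favourable; see Baraud (2004).

The second line restores adaptation by changing the problem. One may remove the troublesome functions by self-similarity or separation conditions (Giné and Nickl (2010), Hoffmann and Nickl (2011), Bull (2012), Armstrong (2021)), or impose a shape constraint (Dümbgen (2003)). For nested linear spaces, the setting closest to ours, Genovese and Wasserman (2008) allow the band to cover a surrogate in place of $f$.

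The third line quantifies how much adaptation remains possible when nothing is changed. For a single linear functional this was done by Cai and Low (2004) and, with exact constants, by Armstrong and Kolesár (2018). We do not know of a corresponding exact result for bands. When $C_0$ is fixed, all the radii $\sigma D(W)$ have the same order, so our question can only be answered at the level of exact constants.

The answer is as follows. Among bands honest over all $\mathcal F_W$ with $W\le N$, the smallest radius on $\mathcal F_W$ is $(\psi(W/N)+o(1))\sigma D(N)$, where
$$\psi(v)=\begin{cases}\dfrac1{2\sqrt{1-v}},&0\le v\le 1/3,\\[2mm]\dfrac{\sqrt v+\sqrt{1+v}}{2\sqrt2},&1/3\le v\le v_*,\\[2mm]\sqrt v,&v_*\le v\le1,\end{cases}\qquad v_*=\frac1{8-4\sqrt2}.\tag{2}$$
The function $\psi$ is continuous and increasing. The radius for known $W$ corresponds to $\sqrt v$, and $\psi(v)>\sqrt v$ for $v<v_*$. Thus honest adaptation is free up to the ratio $N/W=8-4\sqrt2=2.343\ldots$, with no function removed from the model. Beyond this ratio, (2) gives its exact price.

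Our starting point is an idea from Lemmas 2 and 3 of Golubev, Lepski and Levit (2001): a bias that goes unnoticed can be large only on a small set. The exact trade-off between height and size is the sparse detection boundary of Ingster (1997); see also Donoho and Jin (2004). We attain this boundary by a test that tolerates the unknown tails allowed in $\mathcal F_W$. The optimal band then comes from a finite-dimensional extremal problem, whose value is (2).

## 2 Main results

Let $\varphi_1,\varphi_2,\dots$ be an orthonormal basis of $\mathbf L_2(0,1)$ consisting of continuously differentiable functions. Put
$$\Pi_wf=\sum_{k\le w}\langle f,\varphi_k\rangle\varphi_k,\qquad \widehat f_w=\sum_{k\le w}\Big(\int_0^1\varphi_k\,dY\Big)\varphi_k,\qquad K_w(t,t')=\sum_{k\le w}\varphi_k(t)\varphi_k(t').$$
We assume the following:

- for all $k$, $n$ and $t$,
$$|\varphi_k(t)|\le c_0,\qquad \sum_{k\le n}\varphi_k'(t)^2\le Cn^3;\tag{3}$$
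- for every $\gamma>0$, uniformly in $t,t'\in[n^{\gamma-1},1-n^{\gamma-1}]$ as $n\to\infty$,
$$K_n(t,t)=(1+o(1))n,\qquad |K_n(t,t')|\le \frac{C_\gamma}{|\sin\pi(t-t')|}.\tag{4}$$

These conditions are slightly weaker than those of Golubev, Lepski and Levit (2001). They hold for the trigonometric and cosine bases.

We use the classes of that paper,
$$\mathcal F_W=\Big\{f:\ \sum_{k>W}|\langle f,\varphi_k\rangle|\le\sigma\rho(W)D(W)\Big\},\qquad W=1,2,\dots,$$
where $\rho\ge0$ is a fixed sequence tending to zero. Each $f$ is identified with the sum of its series. Unless stated otherwise, limits are taken as $N\to\infty$. Since $\max_{W\le N}\rho(W)D(W)=o(D(N))$, we have
$$\|f-\Pi_wf\|_\infty=o(\sigma D(N))\quad\text{uniformly in } W\le w\le N,\ f\in\mathcal F_W.\tag{5}$$

A *band* $B$ is a family of data-dependent compact intervals $B(t)$, $t\in[0,1]$, with right-continuous endpoints. We write $f\in B$ if $f(t)\in B(t)$ for all $t$. The *radius* $r(B)$ is half the supremum of the lengths of the $B(t)$.

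We now construct the band. Fix $\delta\le1/2$ with $1/\delta$ an integer, and put
$$\mathcal U=\{0,\delta,2\delta,\dots,1\},\qquad\lambda=\sqrt{2\log N},\qquad M=\lceil N\log N\rceil,\qquad t_j=j/M,\quad 0\le j\le M.$$
Let $J$ be the set of $j$ with $t_j\in[N^{\gamma_0-1},1-N^{\gamma_0-1}]$, where $\gamma_0=1/(20c_0^2)$.

For $v\in\mathcal U\cap(0,1)$ put $w=\lceil vN\rceil$ and
$$Z_j=\frac{\widehat f_N(t_j)-\widehat f_w(t_j)}{\sigma\sqrt{(K_N-K_w)(t_j,t_j)}},\qquad j\in J.$$
With the even integer $k=2\lceil\delta\log N\rceil$, define for $u\in\mathcal U$
$$g_u(z)=e^{(z^2-u^2\lambda^2)/2}\sum_{i=0}^k(-1)^i\binom ki\mathbf 1\Big\{\frac i\lambda\le z-u\lambda<\frac{i+1}\lambda\Big\}.$$
We say that $v$ is *accepted* if, for all $u\in\mathcal U$,
$$\max_{j\in J}Z_j\le(1+\delta)\lambda,\qquad\sum_{j\in J}\mathbf 1\{Z_j\ge u\lambda\}\le N^{1-u^2+\delta},\qquad\sum_{j\in J}g_u(Z_j)\le N^{(1-u^2)/2+5\delta},\tag{6}$$
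and the same inequalities hold with $-Z_j$ in place of $Z_j$. The value $v=1$ is always accepted.

Next, define
$$a(h)=\begin{cases}1,&h=0,\\ 1/2-h^2,&0<|h|\le1/2,\\ (1-|h|)^2,&|h|\ge1/2.\end{cases}$$
Informally, a normalized bias of height $|h|\le1$ can stay unnoticed at about $N^{a(h)}$ points. Let $\kappa=8\delta+2\delta\log(2/\delta)$. Put $a_\delta(h)=1+\kappa$ for $|h|\le\delta$, and $a_\delta(h)=a(h)+\kappa$ otherwise. Define
$$S_\delta=\{(x,y,h):\ |h|\le1+2\delta,\ x^2+(y-h)^2\le a_\delta(h)\},\qquad \ell_v(x,h)=\sqrt v\,x+\sqrt{1-v}\,h.$$
Let $I_\delta(v,y)$ be the smallest interval containing all values $\ell_v(x,h)$ with $(x,y,h)\in S_\delta$. It is nonempty for $|y|\le1+\delta$.

To each accepted $v$ we attach the intervals
$$C_j=\begin{cases}\widehat f_w(t_j)+\sigma D(N)\,I_\delta(v,Z_j/\lambda),&j\in J,\ v<1,\\ \widehat f_N(t_j)+\sigma D(N)\,[-1-\delta,1+\delta],&j\in J,\ v=1,\\ \widehat f_N(t_j)+\sigma D(N)\,[-1/4,1/4],&j\notin J,\end{cases}$$
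and the band
$$B_v(t)=C_j+\widehat f_N(t)-\widehat f_N(t_j)+\sigma D(N)[-\delta,\delta],\qquad j=\lfloor Mt\rfloor.\tag{7}$$
Finally, $B^*$ is a band of smallest radius among these. It does not depend on $W$ or $\rho$.

**Theorem 1** *Let $\varepsilon>0$ and let $\delta$ be sufficiently small. Then, uniformly in $\sigma$, $W\le N$ and $f\in\mathcal F_W$,*
$$\mathbf P_f\Big\{f\in B^*,\ \ r(B^*)\le\big(\psi(W/N)+\varepsilon\big)\sigma D(N)\Big\}\to1.$$

The lower bound needs honesty only on a set of polynomials. Let $\mathcal T_W\subset\mathcal F_W$ consist of the functions in the span of $\varphi_1,\dots,\varphi_W$ with $\|f\|_2\le\sigma N$.

**Theorem 2** *Let $0\le\alpha<1$, and let a band $B$ satisfy*
$$\liminf_{N\to\infty}\ \inf_{f\in\mathcal T_N}\mathbf P_f\{f\in B\}\ge1-\alpha.\tag{8}$$
*If $W\le N$ and $W/N\to v\in(0,1]$, then for every $\varepsilon>0$*
$$\liminf_{N\to\infty}\ \sup_{f\in\mathcal T_W}\mathbf P_f\Big\{r(B)\ge\big(\psi(v)-\varepsilon\big)\sigma D(N)\Big\}\ge1-\alpha.$$

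The case $W=N$ shows that $\sigma D(W)$ is the optimal radius for known $W$. We therefore call a band *adaptive asymptotically minimax* on $[W_{\min},C_0W_{\min}]$ if, as $W_{\min}\to\infty$, uniformly over $W$ in this range and $f\in\mathcal F_W$,
$$\mathbf P_f\{f\in B\}\ge1-\alpha-o(1)\qquad\text{and}\qquad r(B)\le(1+o_P(1))\,\sigma D(W).$$

**Corollary** *For any $\alpha\in[0,1)$, an adaptive asymptotically minimax band exists if and only if $C_0\le8-4\sqrt2$.*

Indeed, take $N=\lfloor C_0W_{\min}\rfloor$, so that $D(W)\sim\sqrt{W/N}\,D(N)$ on the range. If $C_0\le1/v_*$, apply Theorem 1 with $\varepsilon$ and $\delta$ tending to zero sufficiently slowly. Otherwise apply Theorem 2 with $W=W_{\min}$.

The centre of $B^*$ is not a projection estimator. The next result shows that this is unavoidable.

**Theorem 3** *Consider only bands of the form $\widehat f_{\widehat W}\pm\widehat r$, where $\widehat W\le N^2$ and $\widehat r$ are arbitrary statistics. In this class Theorems 1 and 2 hold with $\psi(v)$ replaced by $\sqrt{\max(v,1/2)}$, and with a suitable band of this form in place of $B^*$. In particular, such a band can be adaptive asymptotically minimax if and only if $C_0\le2$.*

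**Remark 1.** We always have $r(B^*)\le(1+2\delta)\sigma D(N)$. Hence Theorem 1 and Theorem 2 with $\alpha=0$ also give the exact asymptotics of the maximal expected radius, among bands whose coverage tends to one.

**Remark 2.** Consider, as $\sigma\to0$, the analytic classes
$$A(\tau,L)=\Big\{f:\ \sum_k\langle f,\varphi_k\rangle^2e^{2\tau k}\le L^2\Big\};$$
cf. Golubev, Levit and Tsybakov (1996). Put $W_\tau=\lceil\tau^{-1}\log(1/\sigma)\rceil$.

By the Cauchy–Schwarz inequality, $\sum_{k>W_\tau}|\langle f,\varphi_k\rangle|=O(\sigma)$ on $A(\tau,L)$. So $A(\tau,L)\subset\mathcal F_{W_\tau}$ for a suitable $\rho$. Conversely, for fixed $\gamma>0$ and $N=O(\log(1/\sigma))$, we have $\mathcal T_{\lfloor(1-\gamma)W_\tau\rfloor}\subset A(\tau,L)$ for small $\sigma$, because $N\sigma^\gamma\to0$.

Apply Theorem 1 with $N=W_{\tau_0}$ and Theorem 2 with $N=\lfloor(1-\gamma)W_{\tau_0}\rfloor$, and let $\gamma\to0$. Among bands honest over $A(\tau_0,L)$, the optimal radius on $A(\tau,L)$, $\tau\ge\tau_0$, is then
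$$(1+o(1))\,\psi(\tau_0/\tau)\,\sigma\Big(\frac2{\tau_0}\log\frac1\sigma\,\log\log\frac1\sigma\Big)^{1/2}.$$
Adaptation to the width of the strip of analyticity is thus free exactly for $\tau\le(8-4\sqrt2)\tau_0$.

## 3 Auxiliary results

By scaling we take $\sigma=1$ from now on, and we write $D=D(N)=\sqrt N\lambda$. We begin with the extremal problem. Consider the compact set
$$S=\{(x,y,h):\ |h|\le1,\ x^2+(y-h)^2\le a(h)\}.$$
Since $a(h)\le(1-|h|)^2$, on $S$ we have
$$|x|\le1-|h|,\qquad|y|\le1.\tag{9}$$
Also, for $h\ne0$,
$$a(h)=\min_{|u|\le1}\Big\{(u-h)^2+\frac{1-u^2}2\Big\},\tag{10}$$
because the expression in braces equals $(u-2h)^2/2+1/2-h^2$. Restricting $u$ to $\mathcal U\cup(-\mathcal U)$ increases this minimum by less than $\delta$.

**Lemma 1** *For $v\in[0,1]$,*
$$\max\big\{\ell_v(x,h)-\ell_v(x',h'):\ (x,y,h)\in S,\ (x',y,h')\in S\big\}=2\psi(v).$$
*For $0<v<1$ the maximum is attained with $h'=0$, $0\le h<1$ and $x'<0<x$.*

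*Proof.* By continuity we may assume $0<v<1$. Put $s=\sqrt{1-v}$, and let $(x,y,h)\in S$. If $h=0$, then
$$|\ell_v(x,h)|\le U_0(y):=\sqrt{v(1-y^2)}.$$

Let $h\neq0$ and $y<1$. Taking $u=y+d$ in (10), with $0<d\le1-y$, gives
$$x^2+2dh\le(1-y^2)/2+yd+d^2/2.$$
Combining this with $\sqrt v\,x\le sx^2/(2d)+vd/(2s)$, we obtain
$$\ell_v(x,h)\le\frac{s(1-y^2)}{4d}+\frac{sy}2+\frac{(1+v)d}{4s}.$$
For $-1<y\le v$ choose $d=d(y):=s\sqrt{(1-y^2)/(1+v)}$, which is then at most $1-y$. For $y>v$ choose $d=1-y$, and for $y=-1$ let $d\to0$. The result is
$$\ell_v(x,h)\le U(y):=\begin{cases}\dfrac{sy}2+\dfrac12\sqrt{(1+v)(1-y^2)},&y\le v,\\[2mm]\dfrac{1+(1-2v)y}{2s},&y\ge v.\end{cases}$$
This also holds for $y=1$, since $u=1$ in (10) then forces $x=0$, and $U(1)=s$. The second branch of $U$ is the tangent to the first at $y=v$, so $U$ is concave.

Since $S=-S$ and $U(y)+U(-y)\le2U(0)=\sqrt{1+v}$, the maximum in the lemma is at most
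$$\max\{2\sqrt v,\ \sqrt{1+v},\ E\},\qquad E=\max_{|y|\le1}\big(U(y)+U_0(y)\big).$$
We compute $E$ from the stationary point of the concave function $U+U_0$.

If $v\le1/3$, this point is $y=1-2v\ge v$, and $E=1/s\ge\sqrt{1+v}$. The value $U(y)$ is attained at
$$x=2v^{3/2}/s,\qquad h=(1-2v)/(1-v)\in[1/2,1),$$
where $x^2+(y-h)^2=(1-h)^2$.

If $v\ge1/3$, then
$$E=\Big[\frac{s^2}4+\Big(\sqrt v+\frac{\sqrt{1+v}}2\Big)^2\Big]^{1/2}=\frac{\sqrt v+\sqrt{1+v}}{\sqrt2}\ge\sqrt{1+v},$$
and the stationary point is $y=s/(2E)\le1/3\le v$. The value $U(y)$ is attained at
$$x=\sqrt v\,d(y)/s,\qquad h=(y+d(y))/2\in(0,1/2],$$
where $x^2+(y-h)^2=1/2-h^2$.

In both cases the choice $h'=0$, $x'=-\sqrt{1-y^2}$ gives the difference $E$. The difference $2\sqrt v$ is attained at $y=h=h'=0$, $x=-x'=1$. Thus the maximum equals $\max(2\sqrt v,E)$.

Finally, $E>2\sqrt v$ for $v\le1/3$. For $v\ge1/3$, the inequality $E\le2\sqrt v$ is equivalent to $1+v\le(2\sqrt2-1)^2v$, that is, to $v\ge v_*$. ∎

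The sets $S_\delta$ are uniformly bounded, and every limit of their points as $\delta\to0$ belongs to $S$. By compactness, Lemma 1 and (9), there is a function $\omega(\delta)\to0$ such that, for all $v\in[0,1]$ and $|y|\le1+\delta$,
$$\tfrac12\,\mathrm{length}\,I_\delta(v,y)\le\psi(v)+\omega(\delta),\qquad\max_{z\in I_\delta(v,y)}|z|\le\sqrt{\max(v,1-v)}+\omega(\delta).\tag{11}$$

Write $\eta_w=\widehat f_w-\Pi_wf=\sum_{k\le w}\xi_k\varphi_k$, where the $\xi_k$ are i.i.d. $\mathcal N(0,1)$ and $\eta_0=0$.

**Lemma 2** *Let $0\le w\le N$ be nonrandom and $\eta=\eta_N-\eta_w$. With probability tending to one,*
$$\sup_t|\eta(t)-\eta(t_{\lfloor Mt\rfloor})|\le\sqrt N,\qquad\max_{j\notin J}|\eta(t_j)|\le D/4,\qquad\max_{j\in J}|\eta(t_j)|\le(1+\delta)D.$$

*Proof.* Let $\Delta_j=\int_{t_j}^{t_{j+1}}|\eta'(t)|\,dt$. By (3) and Minkowski's inequality, $(\mathbf E\Delta_j^p)^{1/p}\le C\sqrt p\,N^{3/2}/M$. Taking $p=\log M$ gives $\mathbf E\max_j\Delta_j=o(\sqrt N)$, which proves the first bound.

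There are at most $N^{\gamma_0+o(1)}$ indices outside $J$. At each of them $\operatorname{Var}\eta(t_j)\le c_0^2N$, so $\mathbf P\{|\eta(t_j)|>D/4\}\le2N^{-1/(16c_0^2)}$. This gives the second bound. The third follows in the same way from (4) and $M=N^{1+o(1)}$. ∎

Now fix $v\in\mathcal U\cap(0,1)$ and $w=\lceil vN\rceil$. For $j\in J$ put
$$x_j=-\frac{\eta_w(t_j)}{\lambda\sqrt{K_w(t_j,t_j)}},\qquad y_j=\frac{Z_j}\lambda,\qquad h_j=\mathbf E_fy_j.$$
Condition (4), with $\gamma=\gamma_0/2$, applies to both $K_w$ and $K_N$ at these points. Hence, as long as $x_j$ and $h_j$ stay bounded,
$$\Pi_Nf(t_j)=\widehat f_w(t_j)+D\big(\ell_v(x_j,h_j)+o(1)\big)\tag{12}$$
uniformly in $j\in J$. The following lemma is the main step of the upper bounds.

**Lemma 3** *(i) Uniformly in $W\le w$ and $f\in\mathcal F_W$, the value $v$ is accepted with probability tending to one.*

*(ii) Uniformly in $f\in\mathbf L_2(0,1)$,*
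$$\mathbf P_f\{v\text{ is accepted and }(x_j,y_j,h_j)\notin S_\delta\text{ for some }j\in J\}\to0.$$

*Proof.* Denote by $Q_u$ and $T_u$ the first and second sums in (6). All statements about them apply equally to their versions for $-Z_j$.

By (4), the correlations $R_{ij}$ of the $Z_j$ satisfy
$$\max_i\sum_j|R_{ij}|\le1+C(M/N)\log M\le C\log^2N.$$
Gebelein's (1941) inequality states that square integrable functions of two jointly normal variables with correlation $R$ have correlation at most $|R|$ in absolute value. Therefore
$$\operatorname{Var}\sum_jg(Z_j)\le C\log^2N\sum_j\mathbf Eg(Z_j)^2$$
for every bounded $g$ and every $f$.

The function $g_u$ vanishes outside $[u\lambda,(u+\delta+o(1))\lambda]$. For large $N$ it satisfies $|g_u|\le2^kN^{2\delta+\delta^2+o(1)}\le N^{4\delta}$. Consequently
$$\operatorname{Var}Q_u\le C\log^2N\ \mathbf EQ_u,\qquad\operatorname{Var}T_u\le CN^{8\delta}\log^2N\ \mathbf EQ_u.\tag{13}$$
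Direct integration against the $\mathcal N(h\lambda,1)$ density gives $\mathbf ET_u=\sum_jG_u(h_j)$, where
$$G_u(h)=\frac{N^{-(u-h)^2}}{\sqrt{2\pi}\,\lambda}\,(1-e^h)^k\int_0^1e^{hz}\,dz.\tag{14}$$
Since $k$ is even, $G_u\ge0$.

(i) By (5), $\max_j|h_j|\to0$. A union bound shows that the first inequality in (6) holds with probability tending to one. Further, $\mathbf EQ_u\le N^{1-u^2+o(1)}$, so Markov's inequality gives the second.

Since $k\ge2\delta\log N$ and $\max_j|1-e^{h_j}|\to0$, formula (14) yields $\mathbf ET_u\to0$. By (13), $\operatorname{Var}T_u\le N^{1-u^2+8\delta+o(1)}$. Chebyshev's inequality now gives the third inequality in (6).

(ii) Call $f$ *regular* if, for all $u\in\mathcal U$ and both signs,
$$\max_j|h_j|\le1+2\delta,\qquad\mathbf EQ_u\le2N^{1-u^2+\delta},\qquad\mathbf ET_u\le2N^{(1-u^2)/2+5\delta}.$$
If the first condition fails, the probability of acceptance is at most $N^{-\delta^2}$. If the second fails, it is at most $CN^{-\delta}\log^2N$, by (13) and Chebyshev's inequality for $Q_u$. If the second holds and the third fails, Chebyshev's inequality for $T_u$ gives the same bound. It therefore suffices to consider regular $f$.

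Let $J_1=\{j\in J:|h_j|>\delta\}$. For $j\in J_1$ we have $|1-e^{\pm h_j}|\ge\delta/2$ and $|h_j|\le2$. Hence
$$G_u(\pm h_j)\ge N^{-(u\mp h_j)^2-2\delta\log(2/\delta)-o(1)}.$$
The other terms of $\mathbf ET_u$ are nonnegative. So for large $N$ and all $u\in\mathcal U\cup(-\mathcal U)$,
$$\sum_{j\in J_1}N^{-(u-h_j)^2}\le N^{(1-u^2)/2+\kappa-2\delta}.\tag{15}$$

For each $j$, the variables $\lambda x_j$ and $\lambda(y_j-h_j)$ are independent and standard normal. Thus
$$\mathbf P\{x_j^2+(y_j-h_j)^2>z\}=N^{-z},\qquad z\ge0.$$
By (15) and a union bound, with probability $1-O(N^{-\delta})$,
$$x_j^2+(y_j-h_j)^2\le(u-h_j)^2+\frac{1-u^2}2+\kappa-\delta$$
for all $j\in J_1$ and all $u\in\mathcal U\cup(-\mathcal U)$. Minimizing over $u$ and using (10) bounds the left side by $a(h_j)+\kappa$.

For the remaining $j\in J$, the bound $1+\kappa$ holds simultaneously with probability at least $1-(M+1)N^{-\kappa}\to1$. ∎

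The last lemma is the negative half of Ingster's (1997) detection theorem. We include a short proof.

**Lemma 4** *Let $0<h<1$, $0<\beta<a(h)$ and $p=m^{\beta-1}$. As $m\to\infty$, the total variation distance between $\mathcal N(0,1)^{\otimes m}$ and $\big[(1-p)\mathcal N(0,1)+p\,\mathcal N(h\sqrt{2\log m},1)\big]^{\otimes m}$ tends to zero.*

*Proof.* Let $\Lambda$ be the density of $\mathcal N(h\sqrt{2\log m},1)$ with respect to $\mathcal N(0,1)$. For $r\in[1,2]$ and $z\ge-1$ we have $(\sqrt{1+z}-1)^2\le\min(z^2,|z|)\le|z|^r$. The squared Hellinger distance between the factors is therefore at most
$$p^r\,\mathbf E|\Lambda-1|^r\le2p^r\,\mathbf E\Lambda^r=2m^{r(\beta-1)+r(r-1)h^2}.$$
For $r=\min(2,1/h)$, the condition $\beta<a(h)$ makes the exponent smaller than $-1$. Hence the Hellinger distance between the products tends to zero. ∎

## 4 Proof of the upper bounds

*Proof of Theorem 1.* Let $f\in\mathcal F_W$, $W\le N$. The set $\mathcal U$ is finite. By Lemmas 2 and 3(ii) and by (12), with probability tending to one the point $\Pi_Nf(t_j)$ is within $o(D)$ of $C_j$, for all $j$ and all accepted $v$.

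By (5) and Lemma 2, with probability tending to one,
$$f(t)=\Pi_Nf(t_j)+\widehat f_N(t)-\widehat f_N(t_j)+o(D),\qquad j=\lfloor Mt\rfloor,$$
uniformly in $t$. The last term of (7) absorbs both errors. Therefore
$$\mathbf P_f\{f\in B_v\text{ for all accepted }v\}\to1\tag{16}$$
uniformly in $W$ and $f$. In particular $B^*$ is honest.

Now let $v$ be the smallest element of $\mathcal U$ with $v\ge W/N$. It is accepted with probability tending to one, by Lemma 3(i) if $v<1$ and by definition if $v=1$. In that event (7) and (11) give
$$r(B^*)\le r(B_v)\le\big(\psi(v)+\omega(\delta)+2\delta\big)D.$$
Since $v-W/N\le\delta$ and $\psi$ is uniformly continuous, the theorem follows. ∎

*Proof of the upper bound in Theorem 3.* For each accepted $v$, let $\widehat r_v$ be the smallest number such that the band $\widehat f_{\lceil vN\rceil}\pm\widehat r_v$ contains $B_v$. Choose the narrowest of these bands. By (16), it is honest.

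Let $v$ be the smallest element of $\mathcal U$ with $v\ge\max(W/N,1/2)$. If $v=1$, then $\widehat r_v\le(1+2\delta)D$. Otherwise $v$ is accepted with probability tending to one, and by (5)
$$\zeta:=\widehat f_N-\widehat f_w=\eta_N-\eta_w+o(D).$$
With $j=\lfloor Mt\rfloor$ we have
$$B_v(t)-\widehat f_w(t)=\begin{cases}D\,I_\delta(v,y_j)+\zeta(t)-\zeta(t_j)+D[-\delta,\delta],&j\in J,\\ \zeta(t)+D[-1/4-\delta,\,1/4+\delta],&j\notin J.\end{cases}$$
Lemma 2 and the second bound in (11) give $\widehat r_v\le(\sqrt v+\omega(\delta)+2\delta)D$ with probability tending to one. It remains to take $\delta$ small. ∎

## 5 Proof of the lower bounds

*Proof of Theorem 2.* The sets $\mathcal T_W$ increase with $W$ and $\psi$ is continuous, so we may assume $v<1$. We may also assume $\varepsilon<\psi(v)$. Fix a small $\gamma>0$, and put
$$q=1-\gamma,\qquad m=\lfloor N^{1-\gamma}\rfloor-1,\qquad\lambda_m=\sqrt{2\log m}\sim\sqrt q\,\lambda,\qquad s_j=jN^{\gamma-1},\quad1\le j\le m.$$

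Consider the matrices $\Gamma=(K_W(s_i,s_j))$ and $\widetilde\Gamma=((K_N-K_W)(s_i,s_j))$. By (4), the absolute values of their off-diagonal entries sum to $O(N^{1-\gamma}\log N)$ in each row. Thus $\Gamma/(vN)$ and $\widetilde\Gamma/((1-v)N)$ differ from the identity $I$ by $o(1)$ in the $\ell_\infty\to\ell_\infty$ operator norm. By the binomial series, in the same norm,
$$\Gamma^{1/2}=\sqrt{vN}\,(I+o(1)),\qquad\widetilde\Gamma^{1/2}=\sqrt{(1-v)N}\,(I+o(1)).\tag{17}$$
The $2m$ functions
$$e_j=\sum_i(\Gamma^{-1/2})_{ji}K_W(s_i,\cdot),\qquad\widetilde e_j=\sum_i(\widetilde\Gamma^{-1/2})_{ji}(K_N-K_W)(s_i,\cdot)$$
are orthonormal. They satisfy $e_j(s_i)=(\Gamma^{1/2})_{ij}$ and $\widetilde e_j(s_i)=(\widetilde\Gamma^{1/2})_{ij}$.

Take the extremal points $(x,y,h)$ and $(x',y,0)$ of Lemma 1. Define a prior by
$$f=\sum_j\vartheta_je_j+\sum_j\mu_j\widetilde e_j,$$
with independent coefficients. Here $\vartheta_j\sim\mathcal N(0,N)$, while $\mu_j$ equals $qh\lambda_m$ with probability $p=m^{a(h)-1}$ and equals zero otherwise. Let $\mathbf P_1$ be the joint law of $(f,Y)$, and let $\mathbf P_0$ be the same law with all $\mu_j=0$.

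Since $\mathbf E\|f\|_2^2=o(N^2)$, with probability tending to one $f\in\mathcal T_N$ under $\mathbf P_1$ and $f\in\mathcal T_W$ under $\mathbf P_0$. The two laws of $Y$ differ only in the distribution of the i.i.d. variables $\widetilde Y_j=\int\widetilde e_j\,dY$. They coincide if $h=0$. If $h>0$, then $0<a(h)<a(qh)$, so by Lemma 4 their total variation distance tends to zero. In view of (8), it therefore suffices to prove that
$$\mathbf P_1\{f\in B,\ r(B)<(\psi(v)-\varepsilon)D\}\to0.\tag{18}$$
We bound this probability by a product over the points $s_j$, in the spirit of Korostelev (1993).

Put $c=N/(N+1)$ and $X_j=c^{-1/2}\big(\vartheta_j-c\int e_j\,dY\big)$. The $X_j$ are i.i.d. $\mathcal N(0,1)$ and independent of $(Y,\mu)$. The event $\max_j|X_j|\le2\lambda$ has probability tending to one. On it, (17) gives
$$f(s_j)=F_j+\sqrt N\,\big(V_j+o(\lambda)\big),\qquad V_j=\ell_v(X_j,\mu_j),$$
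uniformly in $j$, where the $F_j$ depend only on $Y$.

Up to an event of vanishing probability, the event in (18) thus implies that $V_j\in H_j$ for all $j$. Here the $H_j$ are intervals that depend only on $Y$ and have length $(2\psi(v)-\varepsilon)\lambda$. We choose $\gamma$ so small that this length is less than $2q\psi(v)\lambda_m$ for large $N$.

Consider the events
$$E_j^+=\{\mu_j=qh\lambda_m,\ X_j\ge qx\lambda_m\},\qquad E_j^-=\{\mu_j=0,\ X_j\le qx'\lambda_m\}.$$
By Lemma 1, every value of $V_j$ on $E_j^+$ exceeds every value on $E_j^-$ by at least $2q\psi(v)\lambda_m$. So, given $Y$, one of these two events forces $V_j\notin H_j$.

Given $Y$, the pairs $(X_j,\mu_j)$ are independent, and the law of the $j$-th pair depends only on $\widetilde Y_j$. With $\chi(z)=\min_\pm\mathbf P_1\{E_1^\pm\mid\widetilde Y_1=z\}$, we get
$$\mathbf P_1\{V_j\in H_j\text{ for all }j\}\le\mathbf E_1\prod_j\big(1-\chi(\widetilde Y_j)\big)\le\exp\big(-m\,\mathbf E_1\chi(\widetilde Y_1)\big).$$

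Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Since $\mathbf P_1\{\mu_1=0\}\ge1/2$ for large $N$,
$$\mathbf E_1\chi(\widetilde Y_1)\ge\int\min\Big\{p\,\Phi(-qx\lambda_m)\,\phi(z-qh\lambda_m),\ \tfrac12\Phi(qx'\lambda_m)\,\phi(z)\Big\}\,dz.$$
Restrict the integral to $|z-qy\lambda_m|\le1$. Using $x^2+(y-h)^2\le a(h)$ and $x'^2+y^2\le1$, we obtain
$$m\,\mathbf E_1\chi(\widetilde Y_1)\ge m^{-o(1)}\min\big\{m^{(1-q^2)a(h)},\ m^{1-q^2}\big\}\to\infty,$$
because $a(h)>0$. This proves (18). ∎

*Proof of the lower bound in Theorem 3.* The bound $\sqrt v$ follows from Theorem 2, since $\psi(v)\ge\sqrt v$. It remains to show that at $f=0$ we have $\widehat r\ge(2^{-1/2}-\varepsilon)D$ with probability at least $1-\alpha-o(1)$.

Use the preceding construction with $W$ replaced by $n=\lfloor N/2\rfloor$. Take the prior $f=\sum_j\mu_j\widetilde e_j$, where the $\mu_j$ are independent and equal $q\lambda_m$ with probability $m^{a(q)/2-1}$, and zero otherwise. By Lemma 4, the total variation distance between the resulting law of $Y$ and its law at $f=0$ tends to zero. By (8), it suffices to show that, under this prior and with probability tending to one,
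$$\min_{w\le N^2}\|\widehat f_w-f\|_\infty\ge(q-o(1))\sqrt{N/2}\,\lambda_m,\tag{19}$$
and then to take $\gamma$ small.

First let $w\le n$, so that $\widehat f_w=\eta_w$. With probability tending to one some $\mu_j$ is nonzero. Let $j_0$ be the first such index; it is independent of the noise. By (17), $f(s_{j_0})=(q+o(1))\sqrt{N/2}\,\lambda_m$. Kolmogorov's inequality gives $\max_{w\le n}|\eta_w(s_{j_0})|=O_P(\sqrt N)$. This settles all $w\le n$.

Now let $w>n$. Given $f$, the vector $\big((\widehat f_w-f)(s_j)\big)_{j\le m}$ is Gaussian, with covariance matrix at least $\Gamma\ge(1-o(1))(N/2)I$. It is therefore the sum of a vector with i.i.d. $\mathcal N(0,(1-o(1))N/2)$ coordinates and an independent vector. Condition on the latter. Shifting a centred normal variable can only decrease the probability of a symmetric interval, so
$$\mathbf P\big\{\|\widehat f_w-f\|_\infty\le q\sqrt{N/2}\,\lambda_m\big\}\le\mathbf P\big\{|\xi_1|\le(q+o(1))\lambda_m\big\}^m\le\exp(-m^\gamma)$$
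for large $N$. A union bound over $n<w\le N^2$ completes the proof of (19). ∎
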